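\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\bf A Short Proof of the Lu--Huang Theorem on Cooperative Robust
Output Regulation with Input and Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu and Huang showed that their distributed internal model controllers achieve
cooperative robust output regulation, for known constant input and communication
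delays of any length, if and only if the communication digraph has a spanning
tree rooted at the leader. The followers are assumed to share the delays and a
nominal linear model that has no pole in the open right half-plane and satisfies
the usual stabilizability, detectability and transmission zero conditions. The
leader has imaginary spectrum, and robustness refers to small parameter
perturbations. We give a short, self-contained proof of the state feedback and
output feedback versions of this theorem, with the same hypotheses and control
laws. The low gain stabilization result on which the theorem rests is proved by
completing a square and applying the triangle inequality. Regulation follows by
differentiating the closed-loop equation. No Lyapunov--Krasovskii functional,
regulator equation or cascade stability lemma is needed.
\end{abstract}

\section{INTRODUCTION}

This paper concerns $N$ uncertain linear agents with delayed inputs,
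\begin{equation}\label{sys}
\begin{split}
\dot x_i(t)&=\bar A_i x_i(t)+\bar B_i u_i(t-\tau_{con})+\bar E_i v(t),\\
y_i(t)&=\bar C_i x_i(t),\qquad i=1,\dots,N,
\end{split}
\end{equation}
with states $x_i\in\R^n$, inputs $u_i\in\R^m$ and outputs $y_i\in\R^p$.
References and disturbances are collected in $v\in\R^q$, the state of the
exosystem
\begin{equation}\label{exo}
\dot v(t)=Sv(t),\qquad y_0(t)=-Fv(t).
\end{equation}
The goal is to drive every error $e_i=y_i-y_0$ to zero. The exosystem is the
leader, node $0$ of a fixed digraph $\bar{\mathcal G}$, and the agents are the
followers, nodes $1,\dots,N$. An edge $(j,i)$ means that agent $i$ receives
information from node $j$, which is then called a neighbor of $i$. Measurements
of states and outputs arrive with a delay $\tau_{com}$. Both $\tau_{con}$ and
$\tau_{com}$ are known nonnegative constants, and $\tau=\tau_{con}+\tau_{com}$.

For one plant without delays, this is the classical setting of the internal
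model principle \cite{Da,FW}. The delay-free network problem was solved by Su,
Hong and Huang \cite{SHH}, and the problem for one plant with delays was treated
in \cite{LH1}. Lu and Huang \cite[Theorems 4.1 and 4.2]{LH} then settled the
network problem with both delays. Under the hypotheses listed in Section
\ref{sform}, they showed that each of two distributed control laws can be tuned
to solve it exactly when $\bar{\mathcal G}$ has a spanning tree rooted at the
leader. Yan and Huang \cite{YH} carried the argument over to discrete time.

The proof in \cite{LH} has two parts. The first reduces regulation to
stabilization by means of the delayed regulator equations of \cite{LH1} and a
lemma on Sylvester equations from \cite{Hu}. The second uses several changes of
coordinates and a lemma on cascades of delay systems to reach Lemma 1 of Zhou and
Lin \cite{ZL}. That lemma, which is quoted without proof, is the step that
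overcomes the delay.

The lemma of Zhou and Lin belongs to the theory of truncated predictor feedback
\cite{LF,ZLD1,ZLD2}. The proofs of it that we know work in the time domain and
absorb the prediction error in a Lyapunov analysis of the delay system. The
related pseudo-predictor design \cite{Z,ZC} leads to a stability problem for
integral delay systems. Frequency-domain proofs are available for low gain
feedback without prediction \cite{WS,LN}. These allow the delay to be unknown,
but restrict its size: the condition in \cite{LN} is $\tau\omega_{\max}<\pi/2$,
where $\omega_{\max}$ is the largest undamped frequency of the agent. Such a
bound does not suffice here, since the internal model contains the frequencies
of the leader and $\tau$ is arbitrary.

We prove both theorems of \cite{LH} in full, including the stabilization lemma.
The simplification comes from three observations.
\begin{itemize}
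\item In coordinates where a discounted Gramian is the identity, a completed
square and the triangle inequality exclude all characteristic roots in the closed
right half-plane at once (Lemma \ref{Lkey}). No functional has to be constructed,
and the frequencies need not be split into cases.
\item Applying the minimal polynomial of $S$, as a differential operator, to a
closed-loop trajectory gives a trajectory of the unforced loop. The error can be
read off from that trajectory (Lemma \ref{Lreg}). This replaces the regulator
equations.
\item The signals that the state feedback controller already uses obey an
equation of exactly the form treated in Lemma \ref{Lkey}. Since only exponential
solutions have to be examined, adding the observer requires no cascade estimate.
\end{itemize}
The only fact about stability of delay equations that we quote is the textbook
characteristic root criterion.

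The theorems, the control laws and the feedback gain are not new. The Gramian is
that of the parametric Lyapunov design \cite{ZDL}, and the trace identity and
growth bound used with it are known from \cite{ZLD1,ZLD2}. The completed square
is a form of Kalman's return difference identity \cite{Ka}. Annihilating $v$ by a
differential operator is the error-space idea of servomechanism theory; see
\cite{Da,FPE}. Our contribution is the short argument assembled from these
ingredients, chiefly the proof of Lemma \ref{Lkey}.

Section \ref{sform} states the problem, and Section \ref{sframe} reduces it to a
question about exponential solutions. That question is answered in Section
\ref{smain}. Section \ref{sex} works out the gains in an example, and Section
\ref{sconc} concludes.

{\bf Notation.} We write $\spec(X)$ for the spectrum of $X$, $X^*$ for its
conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and the induced matrix
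norm. The operator $\col$ stacks its arguments, $\otimes$ is the Kronecker
product, and $D=d/dt$. Dropping the agent index means stacking over the
followers, as in $x=\col(x_1,\dots,x_N)$.

\section{Problem formulation and preliminaries}\label{sform}

Let $A_i,B_i,C_i,E_i$ be the nominal values of the matrices in \eqref{sys}, and
let the vector $w$ list the entries of all the differences $\bar A_i-A_i$,
$\bar B_i-B_i$, $\bar C_i-C_i$, $\bar E_i-E_i$. The initial data of the plant and
the controller are arbitrary continuous functions on $[-\tau,0]$, and
$v(t)=e^{St}v_0$ for all real $t$.

\begin{Definition}
A control law solves the cooperative robust output regulation problem if the
resulting closed loop has the next two properties.
\end{Definition}

\begin{Property}\label{P1}
For $w=0$ and $v=0$, the closed loop is exponentially stable.
\end{Property}

\begin{Property}\label{P2}
For all $w$ in some open neighborhood $W$ of $0$, all initial data and all $v_0$,
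we have $e(t)\to0$ as $t\to\infty$.
\end{Property}

The hypotheses are those of \cite{LH}, with the same numbering.

\begin{Assumption}\label{A1}
The nominal triples $(A_i,B_i,C_i)$ all equal one triple $(A,B,C)$.
\end{Assumption}

\begin{Assumption}\label{A2}
$\re s=0$ for every $s\in\spec(S)$.
\end{Assumption}

\begin{Assumption}\label{A3}
$(A,B)$ is a stabilizable pair.
\end{Assumption}

\begin{Assumption}\label{A4}
$(C,A)$ is a detectable pair.
\end{Assumption}

\begin{Assumption}\label{A5}
The rows of $\begin{pmatrix}A-sI&B\\ C&0\end{pmatrix}$ are linearly independent
for every $s\in\spec(S)$.
\end{Assumption}

\begin{Assumption}\label{A6}
$\bar{\mathcal G}$ has a directed spanning tree rooted at $0$. Equivalently,
every follower can be reached from $0$ along a directed path.
\end{Assumption}

\begin{Assumption}\label{A7}
$\re s\le0$ for every $s\in\spec(A)$.
\end{Assumption}

Consider an equation with constant matrices $M_l$ and finitely many constant
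delays $\tau_l\ge0$,
\begin{equation}\label{dde}
\dot\zeta(t)=\sum_l M_l\zeta(t-\tau_l).
\end{equation}
By an \emph{unstable mode} of \eqref{dde} we mean a nonzero complex solution
$e^{st}\zeta_0$, $t\in\R$, with $\re s\ge0$. One exists exactly when the
characteristic function $\det(sI-\sum_l e^{-s\tau_l}M_l)$ has a root with
$\re s\ge0$. The characteristic root criterion thus reads as follows.

\begin{Lemma}[{\cite[Chapter 7]{HV}}]\label{Lroot}
Equation \eqref{dde} is exponentially stable if and only if it has no unstable
mode.
\end{Lemma}

We also use the Hautus test. A pair $(\Phi,\Gamma)$ is controllable if and only
if no complex row $a\ne0$ satisfies $a\Phi=sa$ and $a\Gamma=0$ for some $s$. It is
stabilizable if and only if there is no such row with $\re s\ge0$.

\section{A general framework}\label{sframe}

Give each edge $(j,i)$, $j\neq i$, a weight $a_{ij}>0$, and put $a_{ij}=0$ for all
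other pairs. Define $H\in\R^{N\times N}$ by
\begin{equation}\label{H}
(Hf)_i=\sum_{j=0}^N a_{ij}(f_i-f_j),\qquad i=1,\dots,N,\qquad
\text{where } f_0=0 .
\end{equation}
The following fact is well known \cite{HH,SH}. We include its proof for
completeness.

\begin{Lemma}\label{Lgraph}
If Assumption \ref{A6} holds, every eigenvalue of $H$ has positive real part.
If it fails, $H$ is singular.
\end{Lemma}

\begin{Proof}
Let Assumption \ref{A6} hold, and suppose $Hf=\lambda f$ with $f\ne0$ and
$\re\lambda\le0$. Scale $f$ so that an entry of largest modulus equals $1$.
Whenever $f_i=1$, we have $\sum_j a_{ij}(1-\re f_j)=\re\lambda\le0$, so $f_j=1$ for
every neighbor $j$ of $i$. Following the tree back to its root gives $f_0=1$, a
contradiction.

If Assumption \ref{A6} fails, the set $U$ of followers not reachable from $0$ is
nonempty and contains the neighbors of its members. The $|U|$ rows of $H$ indexed
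by $U$ are supported on $U$ and each sums to zero, so they are linearly
dependent.
\end{Proof}

\begin{Definition}
Let $\mu$ be the monic minimal polynomial of $S$, and let $d$ be its degree. A
minimal $p$-copy internal model of $S$ is a pair $G_1=I_p\otimes\beta$,
$G_2=I_p\otimes\sigma$, where $\beta\in\R^{d\times d}$ has characteristic
polynomial $\mu$, $\sigma\in\R^d$, and $(\beta,\sigma)$ is controllable.
\end{Definition}

Fix any such pair. It is controllable, and $\spec(G_1)=\spec(S)$. Agent $i$ has an
internal model state $z_i\in\R^{pd}$ and, under output feedback, an observer state
$\xi_i\in\R^n$. Set
\begin{equation}\label{signals}
e_v=(H\otimes I_p)e,\qquad
\eta(t)=(H\otimes I_n)x(t-\tau_{com}),\qquad
\hat\eta=(H\otimes I_n)\xi .
\end{equation}
By \eqref{H}, the $i$th block of each signal involves only agent $i$ and its
neighbors. For instance, $e_{vi}=\sum_j a_{ij}(y_i-y_j)$. The state feedback law
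of \cite{LH} is
\begin{equation}\label{ctr1}
\begin{split}
u_i(t)&=K_x\eta_i(t)+K_z z_i(t),\\
\dot z_i(t)&=G_1z_i(t)+G_2e_{vi}(t-\tau_{com}),
\end{split}
\end{equation}
and the output feedback law is
\begin{equation}\label{ctr2}
\begin{split}
u_i(t)&=K_1z_i(t)+K_2\hat\eta_i(t),\\
\dot z_i(t)&=G_1z_i(t)+G_2e_{vi}(t-\tau_{com}),\\
\dot\xi_i(t)&=A\xi_i(t)+Bu_i(t-\tau)-LC\hat\eta_i(t)+Le_{vi}(t-\tau_{com}).
\end{split}
\end{equation}
Let $x_c=\col(x,z)$ under \eqref{ctr1} and $x_c=\col(x,z,\xi)$ under
\eqref{ctr2}. Since $v(t-\tau_{com})=e^{-S\tau_{com}}v(t)$, either closed loop has
the form
\begin{equation}\label{cl}
\dot x_c(t)=\sum_l M_l(w)x_c(t-\tau_l)+E_c(w)v(t),
\end{equation}
where the $\tau_l$ are $0,\tau_{com},\tau_{con},\tau$ and the matrices depend
continuously on $w$. We call \eqref{cl} with $w=0$ and $v=0$ the \emph{nominal
loop}.

\begin{Lemma}\label{Lreg}
Suppose that $H$ is nonsingular and that the nominal loop under \eqref{ctr1} or
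\eqref{ctr2} has no unstable mode. Then that control law solves the cooperative
robust output regulation problem.
\end{Lemma}

\begin{Proof}
For all $w$ in some open neighborhood $W$ of $0$, equation \eqref{cl} with $v=0$
has no unstable mode. Otherwise there are $w_k\to0$ with characteristic roots
$s_k$, $\re s_k\ge0$. These satisfy $|s_k|\le\sum_l\|M_l(w_k)\|$, so a subsequence
converges, and its limit is a characteristic root of the nominal loop with
nonnegative real part. By Lemma \ref{Lroot}, the unforced loop is therefore
exponentially stable for every $w\in W$. This includes Property \ref{P1}.

Fix $w\in W$ and a solution $x_c$ of \eqref{cl}. By induction on $k$, it is of
class $C^{k+1}$ on $(k\tau,\infty)$, so we may apply $\mu(D)$ to \eqref{cl} for
$t>(d+1)\tau$. As $\mu(D)v=\mu(S)v=0$, the function $\mu(D)x_c$ solves the unforced
equation there, and hence tends to zero. In particular, $\mu(D)z\to0$.

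The equation for $z$ consists of $Np$ blocks $\dot\omega=\beta\omega+\sigma g$,
where $g(t)$ runs through the entries of $e_v(t-\tau_{com})$. By controllability,
there is a row $c$ with
$c\,(\sigma,\beta\sigma,\dots,\beta^{d-1}\sigma)=(0,\dots,0,1)$. Then
$cD^k\omega=c\beta^k\omega$ for $k<d$, and $cD^d\omega=c\beta^d\omega+g$. Since
$\mu(\beta)=0$, it follows that
\[
g=c\,\mu(D)\omega\to0 .
\]
Thus $e_v\to0$, and $e=(H^{-1}\otimes I_p)e_v\to0$. This is Property \ref{P2}.
\end{Proof}

\section{Main result}\label{smain}

We begin with the stabilization result, which in substance is Lemma 1 of
\cite{ZL}. In its statement, $H$ and $\tau$ need not be those of the network.

\begin{Lemma}\label{Lkey}
Let $(\Phi,\Gamma)$ be a real stabilizable pair with $\spec(\Phi)$ in the closed
left half-plane. Let $H\in\R^{N\times N}$ have its spectrum in the open right
half-plane, and let $\tau\ge0$. Then there is a real matrix $K$ such that
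\begin{equation}\label{net}
\dot\chi(t)=(I_N\otimes\Phi)\chi(t)+(H\otimes\Gamma K)\chi(t-\tau)
\end{equation}
has no unstable mode.
\end{Lemma}

\begin{Proof}
Triangularizing $H$ shows that the characteristic function of \eqref{net} is a
product of factors
\begin{equation}\label{factor}
\det(sI-\Phi-\lambda e^{-s\tau}\Gamma K),\qquad\lambda\in\spec(H).
\end{equation}
In a suitable real basis, $\Phi$ is block diagonal, with one block having
imaginary spectrum and the other Hurwitz. Let $K$ vanish on the Hurwitz block.
The matrix in \eqref{factor} is then block triangular, and the Hurwitz block
contributes no root with $\re s\ge0$. So we may assume that $\Phi$ is $r\times r$,
$r\ge1$, with imaginary spectrum. By the Hautus test, $(\Phi,\Gamma)$ is then
controllable.

\smallskip\noindent\emph{Choice of the gain.}
Take $0<\nu<2\min_{\lambda\in\spec(H)}\re\lambda$, so that $|1-\nu/\lambda|<1$ on
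$\spec(H)$. Then take $\gamma>0$ so small that
\begin{equation}\label{cond}
\delta:=2(e^{r\gamma\tau/2}-1)\le1-|1-\nu/\lambda|
\qquad\text{for all }\lambda\in\spec(H).
\end{equation}
The Gramian
\[
Q=\int_0^\infty e^{-\gamma t}e^{-\Phi t}\Gamma\Gamma^Te^{-\Phi^Tt}\,dt
\]
converges because $e^{-\Phi t}$ grows at most polynomially, and it is positive
definite by controllability. Integrating the derivative of the integrand gives
$\Phi Q+Q\Phi^T+\gamma Q=\Gamma\Gamma^T$. After the change of basis that replaces
$(\Phi,\Gamma)$ by $(Q^{-1/2}\Phi Q^{1/2},Q^{-1/2}\Gamma)$, this reads
\begin{equation}\label{normal}
\Phi+\Phi^T+\gamma I=\Gamma\Gamma^T .
\end{equation}
As $\Phi$ is real with imaginary spectrum, $\tr\Phi=0$. Taking traces in
\eqref{normal} gives $\|\Gamma\|^2\le\tr\Gamma\Gamma^T=r\gamma$. Hence
$\Phi+\Phi^T\le r\gamma I$, so $\|e^{\Phi\theta}\|\le e^{r\gamma\theta/2}$ for
$\theta\ge0$, and
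\begin{equation}\label{small}
\int_0^\tau\|\Gamma^Te^{\Phi\theta}\Gamma\|\,d\theta
\le\int_0^\tau r\gamma\,e^{r\gamma\theta/2}\,d\theta=\delta .
\end{equation}
In this basis, set $K=-\nu^{-1}\Gamma^Te^{\Phi\tau}$.

\smallskip\noindent\emph{Exclusion of roots.}
Suppose that \eqref{factor} vanishes at some $s$ with $\re s\ge0$. Then there is a
complex vector $x\ne0$ with
\[
(sI-\Phi)x=\lambda\Gamma u,\qquad\text{where } u=e^{-s\tau}Kx .
\]
Multiply by $x^*$, take twice the real part, and use \eqref{normal}:
\begin{equation}\label{square}
\begin{split}
0<(2\re s+\gamma)\|x\|^2&=\|\Gamma^Tx\|^2+2\re(\lambda x^*\Gamma u)\\
&=\|\Gamma^Tx+\lambda u\|^2-\|\lambda u\|^2 .
\end{split}
\end{equation}
On the other hand,
$I-e^{(\Phi-sI)\tau}=\int_0^\tau e^{(\Phi-sI)\theta}(sI-\Phi)\,d\theta$, so
\[
\Gamma^Tx+\nu u=\Gamma^T\big(I-e^{(\Phi-sI)\tau}\big)x
=\Big(\int_0^\tau e^{-s\theta}\,\Gamma^Te^{\Phi\theta}\Gamma\,d\theta\Big)
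\lambda u .
\]
By \eqref{small} and $|e^{-s\theta}|\le1$, this vector has norm at most
$\delta\|\lambda u\|$. The triangle inequality and \eqref{cond} now give
\[
\|\Gamma^Tx+\lambda u\|\le\big(\delta+|1-\nu/\lambda|\big)\|\lambda u\|
\le\|\lambda u\| ,
\]
which contradicts \eqref{square}.
\end{Proof}

\begin{Remark}\label{Rgain}
Before the normalization \eqref{normal}, the gain on the block with imaginary
spectrum is $K=-\nu^{-1}\Gamma^TPe^{\Phi\tau}$, where $P=Q^{-1}$ satisfies
$\Phi^TP+P\Phi-P\Gamma\Gamma^TP=-\gamma P$. This is the truncated predictor gain
used in \cite{ZL,LH}. Inequality \eqref{cond} gives an explicit admissible range
for $\gamma$.
\end{Remark}

Lemma \ref{Lkey} will be applied to one agent in series with its internal model,
\[
\mathcal A=\begin{pmatrix}A&0\\ G_2C&G_1\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}B\\ 0\end{pmatrix}.
\]
Its hypotheses are checked by the standard argument; compare
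\cite[Lemma 1.26]{Hu}.

\begin{Lemma}\label{Laug}
Under Assumptions \ref{A2}, \ref{A3}, \ref{A5} and \ref{A7}, the pair
$(\mathcal A,\mathcal B)$ is stabilizable and $\spec(\mathcal A)$ lies in the
closed left half-plane.
\end{Lemma}

\begin{Proof}
The second claim holds because $\spec(\mathcal A)=\spec(A)\cup\spec(S)$. For the
first, let a row $(a,b)$ satisfy $(a,b)\mathcal A=s(a,b)$ and $(a,b)\mathcal B=0$
with $\re s\ge0$. That is,
\[
bG_1=sb,\qquad (a,\ bG_2)\begin{pmatrix}A-sI&B\\ C&0\end{pmatrix}=0 .
\]
If $b\ne0$, then $s\in\spec(S)$, and Assumption \ref{A5} gives $bG_2=0$. This
contradicts the controllability of $(G_1,G_2)$. So $b=0$, and then $a=0$ by
Assumption \ref{A3}.
\end{Proof}

\medskip
The two theorems of Lu and Huang now follow.

\begin{Theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3}, \ref{A5} and \ref{A7} hold. Real gains
$K_x,K_z$ for which \eqref{ctr1} solves the cooperative robust output regulation
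problem exist if and only if Assumption \ref{A6} holds.
\end{Theorem}

\begin{Proof}
(If.) By Lemmas \ref{Lgraph} and \ref{Laug}, Lemma \ref{Lkey} applies to
$(\mathcal A,\mathcal B)$, $H$ and $\tau$. Let $K=(K_x,K_z)$ be the resulting gain,
and suppose that $\col(x,z)$ is an unstable mode of the nominal loop. Since $w=0$
and $v=0$, we have
\[
\dot\eta(t)=(I_N\otimes A)\eta(t)+(H\otimes B)u(t-\tau),\qquad
e_{vi}(t-\tau_{com})=C\eta_i(t).
\]
With $\chi_i=\col(\eta_i,z_i)$, the control is $u_i=K\chi_i$, and therefore
\[
\dot\chi(t)=(I_N\otimes\mathcal A)\chi(t)+(H\otimes\mathcal BK)\chi(t-\tau).
\]
This equation has no unstable mode, and $\chi$ is an exponential with the same
exponent as $\col(x,z)$. Hence $\chi=0$. As $H$ is nonsingular, $x=0$ and $z=0$, a
contradiction. Lemma \ref{Lreg} now applies.

(Only if.) If Assumption \ref{A6} fails, Lemma \ref{Lgraph} gives a real row
$\ell\ne0$ with $\ell H=0$. Then $\sum_i\ell_ie_{vi}=0$, so
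$\bar z=\sum_i\ell_iz_i$ satisfies $\dot{\bar z}=G_1\bar z$ whatever the gains are.
The value $\bar z(0)$ is arbitrary and $G_1$ has imaginary spectrum, so Property
\ref{P1} fails.
\end{Proof}

\begin{Theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A5} and \ref{A7} hold. Real gains $K_1,K_2,L$ for
which \eqref{ctr2} solves the cooperative robust output regulation problem exist
if and only if Assumption \ref{A6} holds.
\end{Theorem}

\begin{Proof}
The necessity argument above used only the equation for $z$, which is the same in
\eqref{ctr2}.

For sufficiency, take $K_1=K_z$ and $K_2=K_x$ from the proof of Theorem \ref{T1}.
We obtain $L$ by duality, as is done in discrete time in \cite{YH}. Apply Lemma
\ref{Lkey} to $(A^T,C^T)$ and $H^T$ with zero delay, and call the gain $-L^T$.
Transposing shows that $I_N\otimes A-H\otimes LC$ is Hurwitz.

Suppose that $\col(x,z,\xi)$ is an unstable mode of the nominal loop, and put
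$\varepsilon(t)=\xi(t)-x(t-\tau_{com})$. In $\dot\varepsilon$ the terms
$Bu_i(t-\tau)$ cancel, leaving
\[
\dot\varepsilon=(I_N\otimes A-H\otimes LC)\varepsilon .
\]
Since $\varepsilon$ is an exponential whose exponent has nonnegative real part,
$\varepsilon=0$. Thus $\hat\eta=\eta$, and $\col(x,z)$ solves the nominal loop
under \eqref{ctr1}, which has no unstable mode. So $x=0$ and $z=0$, and then
$\xi=0$, a contradiction. Lemma \ref{Lreg} finishes the proof.
\end{Proof}

\section{Example}\label{sex}

Condition \eqref{cond} allows the gains to be certified by hand. Take the nominal
data of the example in \cite{LH}, which has four followers:
\[
A=S=G_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B=G_2=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=(1,\ 0),
\]
with $\tau_{con}=\tau_{com}=1/2$ and $\spec(H)=\{1,2,3\}$.

\medskip\noindent{\bf (1) State feedback.}
Here $r=4$ and $\tau=1$. For $\nu=3/2$, the largest value of $|1-\nu/\lambda|$ is
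$1/2$, so \eqref{cond} holds for $0<\gamma\le\frac12\ln\frac54=0.111\ldots$.

With the internal model states listed first, $(\mathcal A,\mathcal B)$ is a chain
of four integrators. By the equation for $P$ in Remark \ref{Rgain}, the matrix
$\mathcal A-\mathcal B\mathcal B^TP$ is similar to $-\mathcal A^T-\gamma I$, so its
characteristic polynomial is $(s+\gamma)^4$. Hence
$\mathcal B^TP=(\gamma^4,4\gamma^3,6\gamma^2,4\gamma)$ in this ordering. Taking
$\gamma=0.1$ and multiplying on the right by $-\nu^{-1}e^{\mathcal A}$ gives
\[
K_z=-\tfrac23\,(0.0001,\ 0.0041),\qquad
K_x=-\tfrac23\,(0.06405,\ 0.462016\ldots).
\]

\noindent{\bf (2) Output feedback.}
Keep these gains and take $L=(2,\ 1)^T$. The characteristic polynomial of
$A-\lambda LC$ is $s^2+2\lambda s+\lambda$, which is Hurwitz for $\lambda=1,2,3$.
So $I_4\otimes A-H\otimes LC$ is Hurwitz, which is all that the proof of Theorem
\ref{T2} requires of $L$.

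\section{Conclusion}\label{sconc}

We have reproved the state feedback and output feedback theorems of \cite{LH}
under their original hypotheses. The length of the delay matters in a single
estimate, \eqref{small}, and the trace of \eqref{normal} makes that estimate as
small as required. The remaining steps use linear algebra, differentiation of the
closed-loop equation, and the characteristic root criterion.

\end{document}
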